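# The Price of Time Consistency in Bayesian Risk Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian risk Markov decision process (BR-MDP) guards against an unknown parameter by nesting a risk functional $\rho$ over successive posteriors. We ask how its optimal policy performs under the true parameter. For repeated smooth decisions with one good and one bad outcome, we show that the policy is inadmissible at every horizon $T\ge2$: another policy has strictly lower expected cost for every parameter value. For uniformly mixing MDPs with conjugate priors, we find the exact long-horizon effect of nesting. It doubles the static Bayesian risk premium. With a scalar parameter, it multiplies the logarithmic regret of the risk-neutral Bayesian policy by $1+\kappa^2$, where $\kappa$ is the risk of a standard normal variable. This factor is $5.25$ for conditional value-at-risk (CVaR) at level $0.95$. We also obtain the regret constant for smooth problems in any dimension. Finally, we give a time-consistent modification that attains both the static premium and the risk-neutral regret constant.

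## 1 Introduction

The distribution that drives a Markov decision process (MDP) is usually estimated from data, and a planner may want protection against the estimation error. The BR-MDP of Lin, Ren and Zhou [1] is designed for this purpose. At each stage it applies a risk functional, with respect to the current posterior, to the expected cost-to-go. The nesting makes the formulation time consistent and gives it a dynamic programming equation.

The experiments in [1] judge a policy by its *actual performance*, meaning its expected total cost under the true parameter. One expects a hedge to lose under some parameters in return for a gain under others. Is the BR-MDP policy a hedge in this sense, and how much does it lose? The static formulation applies one risk functional to the actual performance, so its solution cannot be improved by a fixed margin at every parameter. The nested objective is not a function of the actual performance and has no such guarantee.

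Our answer rests on one mechanism. In the dual form of a BR-MDP, an adversary tilts the law of each observation, and the planner then treats the tilted observation as evidence. The tilts therefore accumulate in the posterior. Over a long horizon, moving the posterior is worth more to the adversary than raising the current cost. This determines the direction of the tilt, and with it the planner's actions.

We make three contributions.

1. We prove that BR-MDP policies can be strictly dominated. In the binary model this holds for every Beta prior, every horizon $T\ge2$, and every law-invariant coherent risk measure on $L^p$ other than the expectation (Theorem 4.1).
2. We compute the leading terms of the nested risk premium (Theorem 4.2) and of the regret of the BR-MDP policy, for continuous actions (Theorem 4.4) and finite actions (Theorem 4.5).
3. We show that a decaying weight on the risk functional removes both the extra premium and the extra logarithmic regret, while preserving time consistency.

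## 2 Related Literature

Wu, Zhu and Zhou [2] derive the Gaussian expansion of single-stage Bayesian risk, and the static part of Theorem 4.2 is its multistage analogue. The risk-neutral case of a BR-MDP is the Bayes-adaptive MDP [3]. For nested formulations with posterior updating, [4, 5] give algorithms and convergence to the true problem as data accumulate.

The closest statistical work is by Wang and Zhou [6]. They prove asymptotic normality of a discounted BR-MDP value in which the posterior is held fixed inside the nesting. They also give sublinear regret bounds for posterior sampling procedures. Episodic planning with a fixed posterior is studied in [7], and the trade-off between robustness and exploration in [8]. We analyze the exact optimal policy of the formulation in [1], where the posterior moves inside the nesting. To our knowledge, neither its admissibility nor its regret constant has been determined.

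Static and nested risk are compared on scenario trees in [9], and the static risk measures compatible with dynamic programming are characterized in [10]. In economics, Epstein and Seo [11] identify a conflict among exchangeability, ambiguity and dynamic consistency. Hansen and Sargent [12] point out a tension between dynamic consistency and admissibility. These works anticipate the qualitative message of Theorem 4.1. Its proof uses the dispersion property of log-concave laws due to Lewis and Thompson [13]. The risk-neutral term in our regret formula has the classical form found in [14]. Rescaling one-step risk aversion to control a nested limit also appears in [15], in a setting without learning.

## 3 Preliminaries and Problem Formulation

### 3.1 Preliminaries: risk functionals and conjugate posteriors

Let $\rho$ be a real-valued, law-invariant, coherent risk measure on $L^p$ of an atomless probability space, with $1\le p<\infty$. We use the standard representation [16, Chapter 6]

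$$\rho(X)=\max_{w\in\mathcal W}\mathbb E[wX]=\max_{\chi}\int_0^1\chi(u)F_X^{-1}(u)\,du. \tag{1}$$

Here $\mathcal W$ is a convex, weak\* compact set of probability densities in the dual of $L^p$, and $\chi$ ranges over their quantile functions. In particular, $\rho$ is Lipschitz on $L^p$.

We assume $\rho\neq\mathbb E$. Some $\chi$ is then nonconstant, so $\rho(X)>\mathbb EX$ for every nonconstant $X$. Define

$$\kappa=\rho(Z)>0,\qquad Z\sim\mathcal N(0,1).$$

The randomness takes values in a finite set $\Xi$. It is i.i.d. from a minimal exponential family

$$f_\theta(\xi)=f^\circ(\xi)e^{\eta\cdot\phi(\xi)-\psi(\eta)},\qquad f^\circ>0.$$

We index the family by its mean $\theta=\nabla\psi(\eta)$, which ranges over $\Theta=\operatorname{int}\operatorname{conv}\phi(\Xi)\subset\mathbb R^d$. Let $\Sigma(\theta)$ be the covariance of $\phi(\xi)$.

As in [1, Section 4], the prior is conjugate. For $n>0$ and $m\in\Theta$, let $\mu_{n,m}$ be the law of $\theta$ when $\eta$ has density proportional to $e^{n(m\cdot\eta-\psi(\eta))}$ [17]. Observing $\xi$ changes $\mu_{n,m}$ to $\mu_{n+1,m^\xi}$, where

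$$m^\xi=m+\frac{\phi(\xi)-m}{n+1}.$$

This covers the Beta–Bernoulli, Dirichlet–categorical and truncated Poisson models. The prior is $\mu_{N,m_N}$. We label the $T$ stages by their effective sample sizes $n=N,\dots,L-1$, where $L=N+T$.

### 3.2 The BR-MDP and two alternatives

The state space $\mathcal S$ is finite, and the action space $\mathcal A$ is a compact, possibly finite, subset of a Euclidean space. After taking action $a$ in state $s$, the planner observes $\xi$, pays $\mathcal C(s,a,\xi)$, and moves according to a known kernel $\mathcal P(\cdot|s,a,\xi)$. Both are continuous in $a$. We assume that, for some $\gamma\in(0,1)$,

$$\|\mathcal P(\cdot|s,a,\xi)-\mathcal P(\cdot|s',a',\xi)\|_{\rm TV}\le\gamma\quad\text{for all }s,a,s',a',\xi. \tag{2}$$

This holds for single-state problems and for systems that reset with a fixed positive probability.

At stage $n$ we use the risk functional $\rho_n=(1-\lambda_n)\mathbb E+\lambda_n\rho$, with $\lambda_n\in[0,1]$. With $V_L=0$, the dynamic programming equation of [1] becomes

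$$V_n(s,m)=\min_a\rho_n\Big(\sum_\xi f_\theta(\xi)\Big[\mathcal C(s,a,\xi)+\sum_{s'}\mathcal P(s'|s,a,\xi)V_{n+1}(s',m^\xi)\Big]\Big), \tag{3}$$

where $\theta\sim\mu_{n,m}$. An optimal policy is any selection $\pi_n(s,m)$ of minimizers. We compare three choices of weights.

| Formulation | $\lambda_n$ | $\lambda:=\lim_n\lambda_n$ |
|---|---|---|
| BR-MDP [1] | $1$ | $1$ |
| Bayes-adaptive MDP [3] | $0$ | $0$ |
| Tempered BR-MDP (proposed here) | $\sqrt{N/n}$ | $0$ |

All three are nested, and hence time consistent in the sense of [1].

### 3.3 Actual performance and regret

Let $G_T^\pi(\theta)$ be the expected total cost of $\pi$ when the true parameter is $\theta$. The static problem is to minimize $\rho(G_T^\pi(\theta))$ over all policies, with $\theta$ drawn from the prior.

By (2), the Bellman operator for a known $\theta$ is a $\gamma$-contraction in the span seminorm $\operatorname{sp}$ [18, Sections 6.6 and 8.5]. Hence there are a unique optimal average cost $J(\theta)$ and a unique function $h_\theta$, vanishing at a fixed state, such that

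$$J(\theta)+h_\theta(s)=\min_aQ_\theta(s,a),\qquad Q_\theta(s,a)=\sum_\xi f_\theta(\xi)\Big[\mathcal C(s,a,\xi)+\sum_{s'}\mathcal P(s'|s,a,\xi)h_\theta(s')\Big].$$

The contraction also shows that these quantities are bounded and are Lipschitz functions of the vector $f_\theta$. Let $\Delta_\theta(s,a)=Q_\theta(s,a)-\min_{a'}Q_\theta(s,a')$. Telescoping gives

$$\operatorname{Reg}^\pi_T(\theta):=G_T^\pi(\theta)-TJ(\theta)=\sum_{n=N}^{L-1}\mathbb E_\theta\Delta_\theta(s_n,a_n)+O(1). \tag{4}$$

Up to $O(1)$, this is the regret against the best $T$-stage policy that knows $\theta$.

## 4 The Actual Performance of BR-MDP Policies

All proofs are in Appendix B.

### 4.1 Inadmissibility at every horizon

**Theorem 4.1.** *Consider a single-state problem with $\Xi=\{0,1\}$, $\theta=\mathbb P(\xi=1)$, any Beta prior, and $T\ge2$. Assume $\mathcal C(a,1)\ge\mathcal C(a,0)$ for all $a$. Let $\pi$ be a BR-MDP policy. Suppose that its first action and its two possible second actions are interior points of $\mathcal A$ at which $\mathcal C(\cdot,0)$ and $\mathcal C(\cdot,1)$ are differentiable with different gradients. Then some deterministic policy $\pi'$ satisfies*

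$$\max_{\theta\in[0,1]}\big[G_T^{\pi'}(\theta)-G_T^\pi(\theta)\big]<0 .$$

Consequently, $\pi$ does not solve the static problem for any prior or any monotone, translation-invariant risk functional.

The proof shows that the planner acts as though it had seen some extra bad outcomes, and that their number strictly increases after every observation. A Bayesian with a more pessimistic Beta prior would keep this number fixed.

### 4.2 Nesting doubles the risk premium

We return to the general model of Section 3. Where $J$ is differentiable, put

$$\sigma=\sqrt{\nabla J^\top\Sigma\,\nabla J},\qquad v=\Sigma\nabla J/\sigma\quad(\text{if }\sigma>0).$$

**Theorem 4.2.** *Suppose $J$ is continuously differentiable near $\theta_0\in\Theta$. Let $N\to\infty$, $T/N\to\infty$ and $m=m_N\to\theta_0$. Then the optimal value divided by $T$ equals*

$$J(m)+\frac{2\kappa\sigma(\theta_0)+o(1)}{\sqrt N}\quad\text{for the BR-MDP,}$$

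$$J(m)+\frac{\kappa\sigma(\theta_0)+o(1)}{\sqrt N}\quad\text{for both the static problem and the tempered BR-MDP.}$$

The factor two comes from accumulation. A tilt of size $\kappa n^{-1/2}$ moves the posterior mean by about $\kappa n^{-3/2}$, and $\sum_{n\ge N}n^{-3/2}\sim2/\sqrt N$.

### 4.3 Exact regret

In this subsection the prior is fixed and $T\to\infty$. Call $\theta\in\Theta$ *regular* if the following hold.

1. The functions $\mathcal C$ and $\mathcal P$ are twice continuously differentiable in $a$ on the interior of $\mathcal A$.
2. For each $s$, the function $Q_\theta(s,\cdot)$ has a unique minimizer $a_\theta(s)$. It is interior, and the Hessian $\Lambda_s$ there is positive definite.
3. $\nabla J(\theta)\ne0$.

The first two conditions make $J$ and $y\mapsto a_y(s)$ continuously differentiable near $\theta$ (Appendix B.5). Let $D_s$ be the Jacobian of the latter map at $\theta$. Let $\nu_\theta$ be the stationary law of the state under $a_\theta$, and define

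$$H(\theta)=\sum_s\nu_\theta(s)D_s^\top\Lambda_sD_s .$$

**Proposition 4.3.** *Let the true parameter $\theta$ be regular, and put $y_i=m_i+\lambda\kappa v(\theta)/\sqrt i$. Let $n\to\infty$ and $L/n\to\infty$. For each of the three formulations, outside a set of $o(n)$ stages $i\in[n,2n)$,*

$$\sqrt i\,\max_s|\pi_i(s,m_i)-a_{y_i}(s)|\to0\quad\text{in probability.}$$

Thus the BR-MDP policy plans for a shifted estimate. The shift is the same in every state, including states where it makes the current stage look more favorable.

**Theorem 4.4.** *For the optimal policy of each of the three formulations, uniformly on compact sets of regular points,*

$$\frac{\operatorname{Reg}^\pi_T(\theta)}{\log T}\longrightarrow\frac12\operatorname{tr}(H\Sigma)+\frac{\lambda^2\kappa^2}{2}\,v^\top Hv .$$

Consider any compact set of regular points on which $v^\top Hv>0$. For large $T$, both the Bayes-adaptive and the tempered policy beat the BR-MDP policy by at least $c\log T$ at every point of that set, for some $c>0$. Since $vv^\top\preceq\Sigma$, the limiting ratio of regrets is at most $1+\kappa^2$, with equality when $d=1$.

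With finitely many actions, we study the parameters where the optimal policy changes. Let $d=1$ and let $\mathcal A$ be finite. Call $\theta_0\in\Theta$ a *switching point* if the following hold.

1. There are stationary policies $\pi^-,\pi^+$ and $c>0$ such that, for $y\ne\theta_0$ near $\theta_0$, we have $\Delta_y(s,a)\ge c|y-\theta_0|$ whenever $a\ne\pi^{\operatorname{sign}(y-\theta_0)}(s)$.
2. $J$ is monotone near $\theta_0$, and $g:=J'(\theta_0-)-J'(\theta_0+)>0$.

**Theorem 4.5.** *Split a sufficiently small interval centered at a switching point $\theta_0$ into the half $I_{\rm low}$ where $J$ is lower and the other half $I_{\rm high}$. For the optimal policy of each of the three formulations,*

$$\frac{1}{\log T}\int_{I_{\rm low}}\operatorname{Reg}_T^\pi(\theta)\,d\theta\to\frac{g\Sigma(\theta_0)}2\,\mathbb E(Z+\lambda\kappa)_+^2,$$

$$\frac{1}{\log T}\int_{I_{\rm high}}\operatorname{Reg}_T^\pi(\theta)\,d\theta\to\frac{g\Sigma(\theta_0)}2\,\mathbb E(Z-\lambda\kappa)_+^2 .$$

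*The two limits sum to $\tfrac12g\Sigma(\theta_0)(1+\lambda^2\kappa^2)$.*

Here the BR-MDP policy does gain on the unfavorable side. Its total regret is nevertheless multiplied by the same factor $1+\kappa^2$.

## 5 Numerical illustrations

The numbers in this section are evaluations of closed-form expressions.

**(1) Protection problem.** Let $\xi\in\{0,1\}$, $a\in[0,1]$ and $\mathcal C(a,\xi)=a^2/2+\xi(1-a)$. The BR-MDP action is the posterior risk $\rho(\theta)\in(0,1)$, so Theorem 4.1 always applies.

For the uniform prior, $\operatorname{CVaR}_{1/2}$ and $T=2$, the first action is $3/4$. The second is $(4-\sqrt2)/3$ after $\xi=1$ and $(3-\sqrt2)/3$ after $\xi=0$. Raise the first action by $2\epsilon/3$ and lower both second actions by $\epsilon$. For every $\theta$, the expected cost changes by exactly

$$-\Big(\frac12-\frac{\sqrt2}3\Big)\epsilon+\frac{13}{18}\epsilon^2,$$

which is negative at $\epsilon=0.02$. This two-stage gain is small, but the long-horizon loss is of the same order as the regret itself. Every $\theta\in(0,1)$ is regular with $H=1$, so

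$$\operatorname{Reg}_T^\pi(\theta)\sim\tfrac12\theta(1-\theta)(1+\lambda^2\kappa^2)\log T.$$

**(2) Betting problem of [1].** Without a wealth constraint, $J(\theta)=-5(3\theta-1)_+$ for winning probability $\theta$. The point $1/3$ is a switching point with $g=15$ and $\Sigma=2/9$. Under a Beta prior, the regret integrated around it is asymptotic to $\tfrac53(1+\lambda^2\kappa^2)\log T$.

| CVaR level | $\kappa$ | Regret factor $1+\kappa^2$ | $\mathbb E(Z+\kappa)_+^2$ | $\mathbb E(Z-\kappa)_+^2$ | Static level with the same premium |
|---|---|---|---|---|---|
| $0$ | $0$ | $1$ | $0.50$ | $0.500$ | $0$ |
| $0.4$ | $0.644$ | $1.41$ | $1.26$ | $0.159$ | $0.76$ |
| $0.9$ | $1.755$ | $4.08$ | $4.07$ | $0.012$ | $0.9994$ |
| $0.95$ | $2.063$ | $5.25$ | $5.25$ | $0.005$ | $0.99995$ |

## 6 Conclusion

Nesting a fixed risk functional over updated posteriors doubles the long-horizon risk premium, raises the regret constant, and can produce a policy that is worse at every parameter. The weights $\sqrt{N/n}$ remove the first two effects to leading order and keep the dynamic programming equation. We do not claim that the tempered policy is admissible at finite horizons.

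The analysis assumes finitely many outcomes, conjugate priors and condition (2). The inventory example of [1] satisfies (2) only after a modification such as a reset probability. Domination over the entire parameter space is proved for the binary model, while the general comparison holds on compact sets of regular points. The regret constants at critical points of $J$, and at switching surfaces when $d\ge2$, remain open.

## Appendix A. Nomenclature

- $K$: a compact subset of $\Theta$.
- $C,c$: positive constants that may depend on the model, $\rho$ and $K$, and from B.4 onward on the fixed prior. They do not depend on $n\ge1$, $L$ or the weights $\lambda_n$.
- $|\cdot|$: the Euclidean norm, or the $\ell^1$ norm for distributions.
- $Y=\sqrt n(\theta-m)$ for $\theta\sim\mu_{n,m}$.
- $\mathcal F_{n,m}=\{\mathbb E[(1-\lambda_n+\lambda_nw)f_\theta]:w\in\mathcal W\}$: the adversary's forecasts. This is a compact set of distributions on $\Xi$.
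- $b(q)=\sqrt n\big(\sum_\xi q(\xi)\phi(\xi)-m\big)$: the scaled bias of $q\in\mathcal F_{n,m}$.
- $u_x(\xi)$: the square bracket in (3), for $x=(s,a)$.
- $R(u)=\max_{q\in\mathcal F_{n,m}}q\cdot u$. By (1), $V_n(s,m)=\min_aR(u_{(s,a)})$.
- $\mathcal F^*_{n,m}$: the compact set of forecasts that attain $R(u_x)$ for at least one $x$.
- $\ell(x,x')=\max_\xi\big(|\mathcal C(x,\xi)-\mathcal C(x',\xi)|+|\mathcal P(\cdot|x,\xi)-\mathcal P(\cdot|x',\xi)|\big)$.

## Appendix B. Proof details

### B.1 Proof of Theorem 4.1

*Step 1: the policy is myopic.* Let $q(n,m)=\rho(\theta)$ for $\theta\sim\mu_{n,m}=\operatorname{Beta}(nm,n(1-m))$. This law increases stochastically with $m$, so $q(n,m)$ is nondecreasing in $m$.

Suppose $V_{n+1}$ is nondecreasing in $m$. Then $u_a(1)\ge u_a(0)$, and so

$$R(u_a)=q(n,m)u_a(1)+(1-q(n,m))u_a(0).$$

This is nondecreasing in $m$, and therefore so is $V_n$. By backward induction, the formula holds at every stage. The action at $(n,m)$ thus minimizes $q(n,m)\mathcal C(a,1)+(1-q(n,m))\mathcal C(a,0)$.

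*Step 2: the excess $k(n,m)=n(q(n,m)-m)$ strictly increases after either observation.* Write $n_1=nm$ and $n_0=n-n_1$. The variable $X=\log(\theta/(1-\theta))$ has density $p_X(x)\propto e^{n_1x}(1+e^x)^{-n}$. Put $I=p_X\circ F_X^{-1}$. Then

$$I'(u)=-n(F_\theta^{-1}(u)-m),$$

so $I$ is strictly concave. It vanishes at $0$ and $1$. By (1) and Fubini's theorem,

$$k(n,m)=\max_\chi\int_{(0,1)}I\,d\chi .$$

The maximizing $\chi$ is nonconstant because $k>0$.

Let $X^\xi$ and $I^\xi$ be the corresponding objects after observing $\xi$. Write $X$ as the difference of the logarithms of two independent Gamma variables. The identity $\Gamma_a\overset d=\Gamma_{a+1}U^{1/a}$, with $U$ an independent uniform variable, gives

$$X\overset d=X^1-E/n_1\overset d=X^0+E/n_0,$$

where $E$ is an independent standard exponential variable. In both cases $X\overset d=X^\xi+W$ with $W$ independent and nonconstant. The strict Jensen inequality gives

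$$I(F_X(x))=\mathbb E\,p_{X^\xi}(x-W)=\mathbb E\,I^\xi(F_{X^\xi}(x-W))<I^\xi(F_X(x)).$$

Hence $I<I^\xi$ on $(0,1)$. Integrating against the maximizing $d\chi$ yields $k(n+1,m^\xi)>k(n,m)$.

*Step 3: an improving direction.* Put $m=m_N$, $q=q(N,m)$ and $q^\xi=q(N+1,m^\xi)$. Step 2 says that $q^\xi>(Nq+\xi)/(N+1)$. Therefore

$$qq^1+(1-q)q^0>q. \tag{5}$$

At an interior action $a$ chosen for the forecast $\tilde q$, the first-order condition gives

$$\nabla_a\mathbb E_\theta\mathcal C(a,\xi)=(\tilde q-\theta)z(a),\qquad z(a)=\nabla\mathcal C(a,0)-\nabla\mathcal C(a,1)\ne0.$$

Move the first action by $\epsilon$ times a vector whose inner product with its $z$ is $1+q^0-q^1$. Move each second action by $\epsilon$ times a vector whose inner product with its $z$ is $-1$. Leave all later actions unchanged. Uniformly in $\theta\in[0,1]$, the total cost changes by

$$\epsilon\big[(1+q^0-q^1)(q-\theta)-\theta(q^1-\theta)-(1-\theta)(q^0-\theta)\big]+o(\epsilon).$$

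The bracket equals $q-qq^1-(1-q)q^0$. It does not depend on $\theta$ and is negative by (5). ∎

### B.2 Auxiliary lemmas

**Lemma B.1.** *Let $q\in\mathcal F_{n,m}$.*

*(a) We have $\mathbb EY=0$, and each moment of $Y$ is bounded uniformly in $(n,m)$. Moreover, $|b(q)|\le C\lambda_n$ and $\max_{q}z\cdot b(q)=\lambda_n\rho(z\cdot Y)$.*

*(b) For $\theta_0\in\Theta$, the quantity*

$$\omega(n,m)=\max_{|z|=1}\Big|\rho(z\cdot Y)-\kappa\sqrt{z^\top\Sigma(\theta_0)z}\Big|$$

*is bounded, and it tends to zero as $n\to\infty$ and $m\to\theta_0$.*

*(c) For $y\in K$ and every $m\in\Theta$, $\ |q-f_y|\le C(|m-y|+n^{-1/2})$.*

*(d) For $m\in K$ and large $n$, $\ |q-f_{m+b(q)/\sqrt n}|\le C/n$.*

*Proof.* The density of $\eta$ decays exponentially, and its logarithmic gradient is $n(m-\theta)$. Integration by parts gives, for $z\in\mathbb C^d$,

$$\mathbb E[Ye^{z\cdot Y}]=\mathbb E[\Sigma(\theta)z\,e^{z\cdot Y}].$$

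Taking $z=0$ gives $\mathbb EY=0$. Since $\Sigma$ is bounded, integration along real rays gives $\mathbb Ee^{z\cdot Y}\le e^{C|z|^2}$. The rest of (a) follows from $b(q)=\lambda_n\mathbb E[wY]$ and (1).

In the limit in (b), $\Sigma(\theta)\to\Sigma(\theta_0)$ in $L^1$. The characteristic function $\zeta$ of $z\cdot Y$ therefore satisfies $\zeta'(t)=-t\,z^\top\Sigma(\theta_0)z\,\zeta(t)+o(1)$, locally uniformly in $t$. Hence $Y\Rightarrow\mathcal N(0,\Sigma(\theta_0))$. By the moment bounds, the quantile functions of $z\cdot Y$ converge in $L^p$. This gives (b) for each $z$. The convergence is uniform because the functions of $z$ are equi-Lipschitz.

The map $\theta\mapsto f_\theta$ is smooth and bounded. For $y\in K$ and all $\theta\in\Theta$, it follows that

$$|f_\theta-f_y|\le C|\theta-y|,\qquad |f_\theta-f_y-Df_y(\theta-y)|\le C|\theta-y|^2 .$$

Integrate against $1-\lambda_n+\lambda_nw$ and use Hölder's inequality. The first bound gives (c). The second, with $y=m$, gives $q=f_m+Df_m\,b(q)/\sqrt n+O(1/n)$, which implies (d). ∎

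To measure how far the relevant forecasts are from one model $f_y$, define

$$\delta_{n,m}(y)=\max_{q\in\mathcal F^*_{n,m}}|q-f_y|,\qquad \varepsilon_{n,m}(y)=\gamma^{L-n}+\sum_{j=0}^{L-n-1}\gamma^j\max_{m'}\delta_{n+j,m'}(y).$$

Here $m'$ ranges over the posterior means reachable from $(n,m)$ in $j$ steps.

**Lemma B.2.**

*(a) For $q\in\mathcal F^*_{n,m}$ and every $x$, $\ q\cdot u_x\ge R(u_x)-C\operatorname{diam}\mathcal F_{n,m}$.*

*(b) If $a=\pi_n(s,m)$, then for all $a'$ and $y$,*

$$Q_y(s,a)-Q_y(s,a')\le C\,\varepsilon_{n,m}(y)\,\ell((s,a),(s,a')).$$

*In particular, $\Delta_y(s,a)\le C\varepsilon_{n,m}(y)$.*

*(c) For $y\in K$, $\ \varepsilon_{n,m}(y)\le C(|m-y|+n^{-1/2}+\gamma^{L-n})$.*

*Proof.* By (2),

$$|u_x(\xi)-u_{x'}(\xi)|\le2\|\mathcal C\|_\infty+\gamma\operatorname{sp}V_{n+1}(\cdot,m^\xi).$$

Induction gives $\operatorname{sp}V_n(\cdot,m)\le2\|\mathcal C\|_\infty/(1-\gamma)$. Hence $\|u_x-u_{x'}\|_\infty\le C\ell(x,x')\le C$.

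If $q$ attains $R(u_{x'})$ and $\tilde q$ attains $R(u_x)$, then $(\tilde q-q)\cdot u_x\le(\tilde q-q)\cdot(u_x-u_{x'})$. This proves (a).

For (b), put $S_n(m)=\operatorname{sp}(V_n(\cdot,m)-h_y)$ and $S^+=\max_\xi S_{n+1}(m^\xi)$. With $q$ attaining $R(u_{x'})$, we have $R(u_x)-R(u_{x'})\ge q\cdot(u_x-u_{x'})$. Replace $q$ by $f_y$, and then replace $V_{n+1}$ by $h_y$. This gives

$$R(u_x)-R(u_{x'})\ge Q_y(x)-Q_y(x')-C\ell(x,x')\delta_{n,m}(y)-\min\{\gamma,\ell(x,x')\}S^+. \tag{6}$$

Take $x=(s,\pi_n(s,m))$ and $x'=(s',a')$, where $a'$ minimizes $Q_y(s',\cdot)$. The left side of (6) is at most $V_n(s,m)-V_n(s',m)$, and $Q_y(x)-Q_y(x')\ge h_y(s)-h_y(s')$. Since $s$ and $s'$ are arbitrary,

$$S_n(m)\le C\delta_{n,m}(y)+\gamma S^+.$$

Iterating this from stage $n+1$ gives $S^+\le C\varepsilon_{n,m}(y)$. Now take $s'=s$ and any $a'$ in (6). The left side is nonpositive, which proves (b).

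Part (c) follows from Lemma B.1(c), because $|m'-m|\le Cj/n$ after $j$ steps. ∎

Now start at $(n,s,m)$ and let the planner follow $\pi$. A *strategy* $\mathbf q$ of the adversary chooses $q_i\in\mathcal F_{i,m_i}$ as a function of the past and draws $\xi_i\sim q_i$. Let $G(\mathbf q)$ be the expected total cost from stage $n$ on. Backward induction gives $V_n(s,m)=\max_{\mathbf q}G(\mathbf q)$.

Write $b_i=b(q_i)$ and $\beta_i=1/(\sqrt i\,(i+1))$. The posterior mean decomposes as

$$m_r=m+M_r+\sum_{n\le i<r}\beta_ib_i,\qquad M_r=\sum_{n\le i<r}\frac{\phi(\xi_i)-\mathbb E_{q_i}\phi}{i+1}. \tag{7}$$

The process $M$ is a martingale. Doob's inequality and Lemma B.1(a) give, uniformly over strategies,

$$\mathbb E_{\mathbf q}\max_r|m_r-m|^2\le C/n. \tag{8}$$

**Lemma B.3.** *Let $m\in K$. Uniformly over strategies,*

$$G(\mathbf q)=\sum_{r=n}^{L-1}\mathbb E_{\mathbf q}J(m_r)+O(\sqrt L+L/n).$$

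*If $q_i\in\mathcal F^*_{i,m_i}$ at every stage, then also $G(\mathbf q)\ge V_n(s,m)-C(\sqrt L+L/n)$.*

*Proof.* Let $\tau$ be the first stage at which $m_i$ leaves a fixed compact neighborhood of $K$ in $\Theta$. By (8), $\mathbb P(\tau<L)\le C/n$. The stages from $\tau$ on thus contribute $O(L/n)$ to each sum below.

For $i<\tau$, Lemmas B.1(c) and B.2(b,c), with $y=m_i$, give

$$\mathbb E_{\mathbf q}\big[\mathcal C(s_i,a_i,\xi_i)+h_{m_i}(s_{i+1})-h_{m_i}(s_i)\,\big|\,\text{past}\big]=J(m_i)+O(i^{-1/2}+\gamma^{L-i}).$$

Also $\|h_{m_{i+1}}-h_{m_i}\|_\infty\le C/i$. Summing over $i$ proves the first claim.

For the second claim, $V_n(s,m)-G(\mathbf q)$ is the expected sum of the one-step losses $R(u_{x_i})-q_i\cdot u_{x_i}$, where $x_i=(s_i,a_i)$. By Lemmas B.2(a) and B.1(c), each loss is at most $C/\sqrt i$ before $\tau$ and at most $C$ afterwards. ∎

### B.3 Proof of Theorem 4.2

Write $n=N$, $z=\nabla J(\theta_0)$, $\sigma=\sigma(\theta_0)$ and $\omega_i=\omega(i,m_i)$. By (8) and Lemma B.1(b), $\mathbb E_{\mathbf q}\omega_i\to0$ uniformly in $i\ge n$ and $\mathbf q$.

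The function $J$ is bounded and is $C^1$ near $\theta_0$. Hence for each $\epsilon>0$, once $m$ is close enough to $\theta_0$,

$$|J(y)-J(m)-z\cdot(y-m)|\le\epsilon|y-m|+C_\epsilon|y-m|^2\quad\text{for all }y\in\Theta. \tag{9}$$

Insert (7)–(9) into Lemma B.3. The term $\beta_ib_i$ appears $L-1-i$ times, and $\sum_i(i+1-n)\beta_i=O(\sqrt L)$. Uniformly over strategies, we obtain

$$\frac{G(\mathbf q)}{L-n}=J(m)+\sum_{i=n}^{L-1}\beta_i\,\mathbb E_{\mathbf q}[z\cdot b_i]+o(n^{-1/2}). \tag{10}$$

At each stage, the largest available value of $z\cdot b_i$ is $\lambda_i\kappa\sigma+O(\omega_i)$. Maximizing over strategies gives

$$\frac{V_n(s,m)}{L-n}=J(m)+\kappa\sigma\sum_{i=n}^{L-1}\lambda_i\beta_i+o(n^{-1/2}). \tag{11}$$

The sum is $(2+o(1))/\sqrt n$ for $\lambda_i=1$, and $(1+o(1))/\sqrt n$ for $\lambda_i=\sqrt{n/i}$.

For the static problem, (4) gives $G_T^\pi(\theta)\ge TJ(\theta)-C$ for every policy. For an upper bound, use the BR-MDP policy, and let $K$ be a compact neighborhood of $\theta_0$. We have $\mathbb E_\theta|m_i-\theta|\le(\sqrt N|m-\theta|+C)/\sqrt i$. For $\theta\in K$, Lemma B.2(b,c) therefore bounds the regret by $C\sqrt L(1+|Y|)$. For $\theta\notin K$, the regret is at most $CT$, which is $O(T|Y|^2/N)$.

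After division by $T$, both bounds are $o(N^{-1/2})$ in $L^p$. The static value per stage is thus $\rho(J(\theta))+o(N^{-1/2})$. By (9) and Lemma B.1(a,b), this equals $J(m)+(\kappa\sigma+o(1))/\sqrt N$. ∎

### B.4 The direction of the adversary's forecasts

Fix the prior and a regular or switching point $\theta_0$. At a regular point, let $v=v(\theta_0)$. At a switching point, replace $\phi$ by $-\phi$ if necessary so that $J$ is nondecreasing nearby, and let $v=\sqrt{\Sigma(\theta_0)}$.

Call a sequence of triples $(n,L,\theta)$ *local* if $n\to\infty$, $L/n\to\infty$ and $\theta\to\theta_0$. At a switching point we also require $\sqrt n(\theta-\theta_0)$ to be bounded. The *block* is the set of stages $n\le i<2n$. Define

$$e_i(m)=\max_{q\in\mathcal F^*_{i,m}}|b(q)-\lambda\kappa v|,\qquad \bar e=\frac1n\sum_{n\le i<2n}e_i(m_i).$$

Both are bounded.

**Lemma B.4.** *Along every local sequence, $\mathbb E_\theta\bar e\to0$.*

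*Proof.* If $\lambda=0$, then $e_i\le C\lambda_i\to0$. So assume $\lambda_i\equiv1$. Let $\mathbf q^*$ choose, at each $(i,m_i)$, a forecast in $\mathcal F^*_{i,m_i}$ that attains $e_i(m_i)$. Start it from $(n,m)$, where $(n,L,m)$ is local. By Lemma B.3,

$$G(\mathbf q^*)\ge\max_{\mathbf q}G(\mathbf q)-o(L/\sqrt n). \tag{12}$$

We first show that $\mathbb E_{\mathbf q^*}\bar e\to0$, and then change measure.

*Step 1: regular points.* Let $z$, $\sigma$ and $\omega_i$ be as in B.3. By (10)–(12),

$$\sum_i\beta_i\,\mathbb E_{\mathbf q^*}[\kappa\sigma-z\cdot b_i]=o(n^{-1/2}).$$

Put $\|b\|^2=b^\top\Sigma(\theta_0)^{-1}b$. Lemma B.1(a,b) gives $\|b_i\|\le\kappa+C\omega_i$. Hence

$$\|b_i-\kappa v\|^2=\|b_i\|^2-\frac{2\kappa}\sigma z\cdot b_i+\kappa^2\le\frac{2\kappa}\sigma(\kappa\sigma-z\cdot b_i)+C\omega_i .$$

It follows that $\sum_i\beta_i\mathbb E_{\mathbf q^*}e_i(m_i)^2=o(n^{-1/2})$. Since $\beta_i\ge cn^{-3/2}$ on the block, $\mathbb E_{\mathbf q^*}\bar e\to0$.

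*Step 2: switching points.* Let $g_->g_+\ge0$ be the one-sided derivatives of $J$ at $\theta_0$, and put $\hat J(x)=\min(g_-x,g_+x)$. The average costs of $\pi^\pm$ are smooth in the parameter, so

$$J(y)=J(\theta_0)+\hat J(y-\theta_0)+O(|y-\theta_0|^2).$$

For any strategy, couple each $\xi_i$ maximally, given the past, with a variable $\xi_i'\sim f_m$. Each $\xi_i'$ is then independent of the joint past. By Lemma B.1(c) and (8), $\mathbb P(\xi_i\ne\xi_i')\le C/\sqrt n$. Put

$$M_r'=\sum_{n\le i<r}\frac{\phi(\xi_i')-m}{i+1}.$$

Then $M-M'$ is a martingale, and $\mathbb E|M_r-M_r'|^2\le Cn^{-3/2}$.

Since $b_i\le\kappa v+\omega_i$, we have $b_i=\kappa v-|b_i-\kappa v|+O(\omega_i)$. Define

$$X_r=m-\theta_0+M_r'+\kappa v\sum_{n\le i<r}\beta_i,\qquad B_r=\sum_{n\le i<r}\beta_i|b_i-\kappa v| .$$

By (7), uniformly in $r$ and the strategy,

$$\mathbb EJ(m_r)=J(\theta_0)+\mathbb E\hat J(X_r-B_r)+o(n^{-1/2}).$$

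The law of $X_r$ does not depend on the strategy. The strategy that maximizes each $b_i$ has $\mathbb EB_r=o(n^{-1/2})$. Comparing it with $\mathbf q^*$ through (12) and Lemma B.3 gives

$$g_-\sum_r\mathbb E_{\mathbf q^*}[B_r;\,X_r\le0]\le\sum_r\mathbb E_{\mathbf q^*}[\hat J(X_r)-\hat J(X_r-B_r)]=o(L/\sqrt n). \tag{13}$$

Let $n'$ be the first stage after the block, and let $r\ge4n$. Then $B_r\ge c\bar e/\sqrt n$. The increment $M_r'-M'_{n'}$ is independent of the block. It is a sum of independent centered terms of size $O(1/n)$, with variance between $c/n$ and $C/n$.

Fix $A>0$. By the Berry–Esseen theorem, there is $c_A>0$ such that, for large $n$, $\mathbb P(X_r\le0\mid\text{block})\ge c_A$ on the event $|M'_{n'}|\le A/\sqrt n$. Thus (13) gives

$$\mathbb E_{\mathbf q^*}\big[\bar e;\,|M'_{n'}|\le A/\sqrt n\big]\to0.$$

The complementary event has probability at most $C/A^2$. Letting $A\to\infty$ gives $\mathbb E_{\mathbf q^*}\bar e\to0$.

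*Step 3: change of measure.* Let $(n,L,\theta)$ be local. Condition on $m_n=m$, where $\sqrt n|m-\theta|$ is bounded. Then $(n,L,m)$ is also local.

On the block, $m_i$ is a convex combination of $m$ and a point of $\bar\Theta$, with weight at least $1/2$ on $m$. It therefore stays in a fixed compact subset of $\Theta$. By Lemma B.1(c), $q_i(\xi)\ge c$ for large $n$. The relative entropy of the block's observations under $\mathbb P_\theta$, with respect to their law under $\mathbf q^*$, is thus

$$\mathrm{KL}\le C\sum_{n\le i<2n}\mathbb E_\theta|f_\theta-q_i|^2\le C\sum_{n\le i<2n}\big(\mathbb E_\theta|m_i-\theta|^2+1/i\big)=O(1).$$

For every $A>0$, the entropy inequality gives

$$A\,\mathbb E_\theta[\bar e\mid m_n=m]\le\mathrm{KL}+\log\mathbb E_{\mathbf q^*}\exp(A\bar e).$$

The logarithm tends to zero by Steps 1 and 2. Since $A$ is arbitrary, the conditional expectation tends to zero. This holds along every such sequence of values $m$, hence uniformly on bounded ranges of $\sqrt n(m-\theta)$. Finally, $\sqrt n(m_n-\theta)$ is tight under $\mathbb P_\theta$, which proves the lemma. ∎

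Let $K$ be a compact neighborhood of $\theta_0$ and put $y_i=m_i+\lambda\kappa v/\sqrt i$. Write $\varepsilon_i=\varepsilon_{i,m_i}(y_i)$ if $y_i\in K$, and $\varepsilon_i=\infty$ otherwise.

**Lemma B.5.** *Along every local sequence, one can discard $o(n)$ stages of the block so that the following holds. For each fixed $k\ge0$, $\ \sqrt n\,\varepsilon_{i-k}\to0$ in $\mathbb P_\theta$-probability, uniformly over the retained stages $i$.*

*Proof.* With probability tending to one, $m_i$ and $y_i$ lie in a fixed compact subset of the interior of $K$. Work on this event, and let $m'$ be reachable from $(i,m_i)$ in $j$ steps.

For fixed $j$, Lemma B.1(d) gives $\sqrt i\,\delta_{i+j,m'}(y_i)\le Ce_{i+j}(m')+o(1)$. For every $j$, Lemma B.1(c) bounds the same quantity by $C(1+j)$. Also $\sqrt i\,\gamma^{L-i}\to0$. For each fixed $j_0$, it follows that

$$\sqrt i\,\varepsilon_i\le C\sum_{j\le j_0}\max_{m'}e_{i+j}(m')+C\sum_{j>j_0}(1+j)\gamma^j+o(1).$$

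Every string of $j$ observations has probability at least $c^j$. Hence

$$\mathbb E_\theta\max_{m'}e_{i+j}(m')\le c^{-j}\,\mathbb E_\theta e_{i+j}(m_{i+j}).$$

Average over the block, apply Lemma B.4, and let $j_0\to\infty$. The block average of $\mathbb E_\theta\min(1,\sqrt i\,\varepsilon_i)$ is then at most some $t_n\to0$, and we may take $t_n\ge1/n$.

Discard each stage where this expectation exceeds $t_n^{1/2}$, together with the next $\lfloor t_n^{-1/4}\rfloor$ stages. Also discard the first $\lfloor t_n^{-1/4}\rfloor$ stages of the block. By Markov's inequality, this removes $o(n)$ stages. ∎

### B.5 Proof of Proposition 4.3 and Theorem 4.4

Let $\theta_0$ be regular. By continuity and compactness, for $y$ near $\theta_0$ each $Q_y(s,\cdot)$ has a unique, interior, nondegenerate minimizer. Consider the optimality equation and the first-order conditions as a system in $(J,h,a)$. Its Jacobian is block triangular. The diagonal blocks are the matrices $\Lambda_s$ and the map $(J,h)\mapsto J\mathbf 1+h-Ph$, where $P$ is the optimal transition matrix. This last map is invertible by (2) and the normalization of $h$. The implicit function theorem shows that $(J(y),h_y,a_y)$ is $C^1$.

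For $y$ near $\theta_0$ and all $a\in\mathcal A$,

$$c|a-a_y(s)|^2\le\Delta_y(s,a)\le C|a-a_y(s)|^2,\qquad \ell((s,a),(s,a_y(s)))\le C|a-a_y(s)|.$$

Lemma B.2(b) therefore gives

$$\max_s|\pi_i(s,m_i)-a_y(s)|\le C\varepsilon_{i,m_i}(y). \tag{14}$$

Taking $y=y_i$ and applying Lemma B.5 proves Proposition 4.3.

Taking $y=\theta$ in (14) and using Lemma B.2(c) gives

$$\Delta_\theta(s_i,a_i)\le C\big(|m_i-\theta|^2+1/i+\gamma^{2(L-i)}\big). \tag{15}$$

All moments of $\sqrt i(m_i-\theta)$ are bounded. So every block, including an incomplete final one, contributes $O(1)$ to (4). Along a local sequence, (15) also makes $i\Delta_\theta(s_i,a_i)$ uniformly integrable on the block.

On the retained stages of a local sequence, (14) with $y=y_i$ and a Taylor expansion give

$$i\Delta_\theta(s_i,a_i)=\tfrac12W_i^\top D_{s_i}^\top\Lambda_{s_i}D_{s_i}W_i+o_{\mathbb P}(1),\qquad W_i=\sqrt i(m_i-\theta)+\lambda\kappa v,$$

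with the matrices evaluated at $\theta_0$. By the central limit theorem, $W_i\Rightarrow\mathcal N(\lambda\kappa v,\Sigma(\theta_0))$.

To identify the joint limit with $s_i$, fix $k$ and condition on the history at stage $i-k$. By (14) with $y=\theta$, the next $k$ decision rules converge in probability to $a_{\theta_0}$. By (2), the conditional law of $s_i$ is within $\gamma^k+o_{\mathbb P}(1)$ of $\nu_{\theta_0}$ in total variation. Also $W_i-W_{i-k}\to0$. Letting $k\to\infty$ shows that $s_i$ and $W_i$ are asymptotically independent, with $s_i\Rightarrow\nu_{\theta_0}$.

By (15), the discarded stages contribute $o(1)$. Hence

$$\sum_{n\le i<2n}\mathbb E_\theta\Delta_\theta(s_i,a_i)\to\frac{\log2}2\big(\operatorname{tr}(H\Sigma)+\lambda^2\kappa^2v^\top Hv\big).$$

Split the horizon into $\log_2T+O(1)$ consecutive blocks. All but $O(\log\log T)$ of them satisfy $\log T\le n\le L/\log T$. The last limit holds along every local sequence, so it is uniform over these blocks. Summing proves the formula along every sequence $\theta\to\theta_0$. The limit is continuous in $\theta_0$, so the convergence is uniform on compact sets of regular points. ∎

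### B.6 Proof of Theorem 4.5

With the orientation chosen in B.4, $I_{\rm low}$ lies to the left of $\theta_0$. Put $\alpha_i=i^{-1/2}+\gamma^{L-i}$. Lemma B.2(b,c) gives $\mathbb E_\theta\Delta_\theta(s_i,a_i)^3\le C\alpha_i^3$. Near $\theta_0$, a nonzero gap is at least $c|\theta-\theta_0|$. Hence

$$\mathbb E_\theta\Delta_\theta(s_i,a_i)\le C\alpha_i\min\{1,\ \alpha_i^2/|\theta-\theta_0|^2\}. \tag{16}$$

The integral of this bound over $\theta$ is $O(\alpha_i^2)$. Every block therefore contributes $O(1)$ to the integrated regret.

Let $n\to\infty$ and $L/n\to\infty$. Fix $x\ne0$ and set $\theta=\theta_0+x/\sqrt n$. Consider retained stages with $i/n\to t\in[1,2]$. For fixed $k$,

$$\sqrt n(y_{i-k}-\theta_0)\Rightarrow x+v(Z+\lambda\kappa)/\sqrt t .$$

The limit has no atom at zero, and $y_{i-k},\dots,y_i$ differ by $O(k/n)$. Now use Lemma B.5, Lemma B.2(b) and the first condition on a switching point. With probability tending to one, the decision rules at stages $i-k,\dots,i$ all equal $\pi^{\operatorname{sign}(y_{i-k}-\theta_0)}$. Given the history at stage $i-k$, the law of $s_i$ is then within $\gamma^k+o_{\mathbb P}(1)$ of that policy's stationary law.

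If this sign agrees with the sign of $x$, the gap is zero. Otherwise its stationary mean is the difference between the average costs of the two policies, which is $(g|x|+o(1))/\sqrt n$. In either case the gap is $O(|x|/\sqrt n)$ in every state, because both policies have zero gap at $\theta_0$. The third-moment bound gives uniform integrability. Letting $k\to\infty$, we obtain

$$\sqrt n\,\mathbb E_\theta\Delta_\theta(s_i,a_i)\to g|x|\;\mathbb P\big(x\text{ and }x+v(Z+\lambda\kappa)/\sqrt t\text{ have opposite signs}\big).$$

By (16), the left side is at most $C\min(1,x^{-2})$ at every stage of the block. Average over the block and apply dominated convergence in $x$:

$$\int_{I_{\rm low}}\sum_{n\le i<2n}\mathbb E_\theta\Delta_\theta(s_i,a_i)\,d\theta\to\int_1^2\!\!\int_0^\infty gx\,\mathbb P\Big(\frac{v(Z+\lambda\kappa)}{\sqrt t}>x\Big)dx\,dt=\frac{gv^2\log2}{2}\,\mathbb E(Z+\lambda\kappa)_+^2 .$$

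On $I_{\rm high}$, the same computation has $-(Z+\lambda\kappa)\overset d=Z-\lambda\kappa$ in place of $Z+\lambda\kappa$. Since $v^2=\Sigma(\theta_0)$, summing over blocks as in B.5 proves both limits. Their sum follows from $\mathbb E(Z+\lambda\kappa)^2=1+\lambda^2\kappa^2$. ∎
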